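# The Cost of Limiting Price Discrimination among Selfish Multicast Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Williamson showed that a minimum-cost coded multicast flow can always be stabilized by quoting each of its $k$ receivers a separate price on every edge. We study what is lost if no quoted price may exceed $\rho$ times the average price paid on that edge, where $1\le\rho\le k$. Networks are directed, costs are linear, and each edge collects exactly its cost, with no tax retained. For capacitated networks, the worst-case ratio of the best enforceable flow to the optimum is $\Theta(k/\rho)$. For $2\le\rho\le k-3$ it is exactly
$$\left(\sqrt{k\rho}-\sqrt{(k-1)(\rho-1)}\right)^2 .$$
For uncapacitated networks and $\rho\le k/2$, the ratio is $\Omega\big(\sqrt{(k/\rho)/\log(k/\rho)}\big)$, which is tight within a factor $O(\log k)$ when $\rho$ is constant. In both classes, a constant-factor guarantee requires prices $\Omega(k)$ times the average.

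**Index Terms**—Multicast, network coding, cost sharing, price of stability, lower bounds.

## 1 Introduction

With network coding, a multicast to $k$ receivers consists of $k$ unicast flows, and an edge needs to carry only the largest of them [2]. Li and Williamson [1] considered selfish flows that follow the cheapest available paths. They proved that the cost of every edge can be divided among the receivers so that a minimum-cost multicast is stable. This holds with or without capacities, and any taxes used along the way can be refunded.

Their fairness condition is that no receiver is quoted more than the full unit cost of an edge. This still permits very unequal treatment. If all $k$ receivers use an edge equally, one of them may pay for all of it, at $k$ times the average price. We ask how far this condition can be strengthened.

Call an allocation *$\rho$-fair* if no receiver, whether or not it currently uses an edge, is quoted more than $\rho$ times the average unit price paid there. At $\rho=k$ this is the model of [1]. At $\rho=1$ all users of an edge pay the same unit price. Subject to this limit and to budget balance on each edge, the operator may choose the prices and the equilibrium with full knowledge of the network. Let $P(k,\rho)$ be the worst-case ratio between the cheapest flow enforceable in this way and the optimum. Let $P_\infty(k,\rho)$ be the same ratio for uncapacitated networks.

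We first prove that, for $1\le\rho\le k/2$,
$$P_\infty(k,\rho)=\Omega\left(\sqrt{\frac{k/\rho}{\log(k/\rho)}}\right).$$
We complement this with $P_\infty(k,1)=O(\sqrt{k\log k})$. Equal prices therefore lose a factor $k^{1/2+o(1)}$ in coded multicast, whereas among multicast trees they lose only the harmonic number $H_k$ [3].

For capacitated networks we obtain the whole tradeoff. For $1\le\rho\le k$,
$$\frac{k}{4\rho}\le\frac{(k+\rho)^2}{4k\rho}\le P(k,\rho)\le\left(\sqrt{k\rho}-\sqrt{(k-1)(\rho-1)}\right)^2\le\frac{k}{\rho},$$
and the third inequality is an equality when $2\le\rho\le k-3$. In particular, $P(k,\rho)>1$ for every $\rho<k$, so the tax-free enforcement theorem [1, Theorem 3] admits no strengthening of this kind. For large $k$, allowing twice the average price loses a factor of about $0.17k$. Allowing $k/2$ times the average still loses about $9/8$.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat uncapacitated and capacitated networks. Section 6 covers selfish receivers and the Shapley value, and Section 7 concludes.

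## 2 Previous Research

Lun et al. [5] studied minimum-cost coded multicast in cooperative networks. Bhadra et al. [6] designed cost shares for selfish multicast through smooth approximations of the maximum, and Ramamoorthy et al. [7] extended that approach to correlated sources. Li and Williamson [1] enforced the exact optimum for linear costs using shadow prices. These schemes may quote different prices to different receivers, and the size of the differences is not their concern. For multicommodity flows, tolls common to all users suffice to enforce an optimum [8], [9], but those tolls need not balance a budget.

The closest results concern trees. With unrestricted shares, an optimal single-source Steiner tree can be made stable [4]. With equal shares, Anshelevich et al. [3] showed that the best equilibrium costs at most $H_k$ times the best tree, and that this is tight. Their example also gives $P_\infty(k,1)\ge H_k$, the strongest earlier lower bound that we know to apply here. Linear lower bounds are known for players with exponentially different weights [3] and for uniform protocols with convex costs [10]. In our setting all receivers have the same rate, costs are linear, and prices may be tailored to the instance.

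Zosin and Khuller [11] constructed networks in which every tree costs $\Omega(\sqrt k)$ times the coded optimum; see also [12]. This does not bound $P_\infty$, because the cheap symmetric coded flow in their network is stable under equal prices. We use a lift of their network as one component in Section 4.

Several other tools are borrowed. Lemma 1 is the standard expansion property of random bipartite graphs [13]. Theorem 2 uses Rosenthal's potential [14], as in [3], and the two-level greedy trees of Charikar et al. [15]. Lemma 2 adapts the padding arcs used in hardness proofs for rooted connectivity [16].

## 3 Network Model

A network is a finite directed graph with a sender $S$, receivers $T_1,\dots,T_k$ ($k\ge2$), unit edge costs $w(e)\ge0$, capacities $c(e)$, and a rate $d$. It is *uncapacitated* if all capacities are infinite. An edge of cost zero is *free*. We write $[k]=\{1,\dots,k\}$.

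A *multicast flow* $f$ sends $d$ units along $S\to T_i$ paths for each $i$. The amount $f_i(e)$ sent over $e$ toward $T_i$ is at most $c(e)$. Put
$$f(e)=\max_i f_i(e),\qquad L(e)=\sum_i f_i(e),\qquad w(f)=\sum_e w(e)f(e).$$
We use *load* for amounts of flow summed over receivers, such as $L(e)$. The minimum of $w(f)$ is $\mathrm{OPT}$.

A cost allocation $y$ quotes $T_i$ the unit price $y_i(e)$ on $e$. As in [1], $y$ *enforces* $f$ if three conditions hold.

1. *Stability.* No positive amount of flow to any $T_i$ can move from its path to a path that is cheaper under $y_i$ while respecting capacities.
2. *Budget balance.* $\sum_i y_i(e)f_i(e)=w(e)f(e)$ for every $e$.
3. *Fairness.* $0\le y_i(e)\le w(e)$ for all $i$ and $e$.

The enforcement is *$\rho$-fair* if, in addition,
$$y_i(e)L(e)\le\rho\,w(e)f(e)\qquad\text{for all }i,e.\tag{1}$$
Since $L(e)\le kf(e)$, every enforcement is $k$-fair. Condition (1) also holds whenever the prices on each edge are within a factor $\rho$ of one another, so our lower bounds cover that requirement too.

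For a feasible network with $\mathrm{OPT}>0$, take the infimum of $w(f)/\mathrm{OPT}$ over all $\rho$-fairly enforceable flows $f$. Then $P(k,\rho)$ is the supremum of this quantity over networks with $k$ receivers, and $P_\infty(k,\rho)$ is its supremum over uncapacitated ones. The size of the network is unrestricted.

## 4 Uncapacitated Networks

Our network combines two parts. The first is a deep tree with early exits. To keep receivers from leaving early, the operator must make most branches expensive, and this expense compounds from level to level. Only a sparse set of leaves escapes it. The second part is a coding layer that is inefficient on every sparse set of leaves.

### 4.1 Construction

**Lemma 1.** *For $k\ge3$, every finite set $X$ has permutations $\pi_1,\dots,\pi_k$ with the following property. For every $X_0\subseteq X$ with $|X_0|\le|X|/(100k^4)$, there are sets $I_x\subseteq[k]$ of size $k-2$ such that the values $\pi_i(x)$, for $x\in X_0$ and $i\in I_x$, are all distinct.*

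**Proof.** Let $n=|X|$. By Hall's theorem it suffices that $|\bigcup_i\pi_i(Y)|\ge(k-2)|Y|$ whenever $q=|Y|\le n/(100k^4)$.

Choose the permutations independently and uniformly, and reveal their $kq$ values on $Y$ one at a time. Each value repeats an earlier one with conditional probability at most $kq/(n-q)\le2kq/n$. Hence some $Y$ of size $q$ has $2q$ repeats with probability at most
$$\binom nq\binom{kq}{2q}\left(\frac{2kq}{n}\right)^{2q}\le\left(\frac{e^3k^4q}{n}\right)^q\le4^{-q}.$$
The sum over $q\ge1$ is less than one. □

Let $s=k/\rho$ be larger than a suitable absolute constant, and set
$$N=\lceil8\rho\ln s\rceil,\qquad\sigma=\lceil\sqrt{k/N}\,\rceil,\qquad\Lambda=\lceil6\sqrt{kN}\,\rceil,\qquad M=\binom k\sigma.$$
We have $N/k\le9(\ln s)/s$ and $\rho\ln s\ge\ln s+\rho-1\ge\ln k$. It follows that
$$M\ge80,\qquad\max\{\rho,\,6k/\sigma\}\le\Lambda\le k/2,\qquad2^N\ge100k^4.\tag{2}$$
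The rate is $d=1$, and the network has four parts.

- **Direct edges.** There is an edge $S\to T_i$ of cost 1 for every $i$.
- **Tree.** A tree of depth $N$ is rooted at $S$, and each of its edges costs $2\sigma$. Each internal node has $M$ children, labeled by the $\sigma$-subsets of $[k]$. A node labeled $J$ has a free *exit* to each $T_i$ with $i\in J$. Let $X$ be the set of leaves, with permutations $\pi_i$ from Lemma 1.
- **Entry edges.** For each $x\in X$ and each $\Lambda$-subset $A\subseteq[k]$, an edge of cost $\Lambda$ leads from $x$ to a new node $(A,x)$.
- **Final edges.** For each $x'\in X$ and each $(\Lambda+1)$-subset $B\subseteq[k]$, there is an edge $[B,x']$ of cost 1 with new endpoints. Its head has a free edge to each $T_i$ with $i\in B$. For each $j\notin A$, a free edge leads from $(A,x)$ to the tail of $[A\cup\{j\},\pi_j(x)]$.

### 4.2 The Lower Bound

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $1\le\rho\le k/2$,*
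$$P_\infty(k,\rho)\ge c_0\sqrt{\frac{k/\rho}{\ln(k/\rho)}}.$$

**Proof.** Since $P_\infty\ge1$, we may assume that $s$ is large and use the network above.

We first bound the optimum. Let $T_i$ split its flow evenly among the nodes $(A,x)$ with $i\notin A$, continuing through $[A\cup\{i\},\pi_i(x)]$. On each level of the tree, the values $f(e)$ sum to 1. Every entry edge and every final edge has $f(e)=1/\big(|X|\binom{k-1}{\Lambda}\big)$. Therefore
$$\mathrm{OPT}\le2\sigma N+\frac{\Lambda k}{k-\Lambda}+\frac{k}{\Lambda+1}=O(\sqrt{kN}).\tag{3}$$

Now let $y$ enforce a flow $f$ $\rho$-fairly. We show that $w(f)\ge k/3$. Because of the direct edges, every used path has price at most 1.

*Cheap and expensive children.* At an internal tree node $u$, order the children $v$ by increasing $\max_i y_i(uv)$. Call the first $\lceil M/20\rceil$ children *cheap* and the others *expensive*. Let $\theta_u$ be the largest value of $\max_i y_i(uv)$ among the cheap children.

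Let $Z_u$ be the set of indices that appear in no cheap child's label. At least $1/20$ of all $\sigma$-subsets avoid $Z_u$, so $e^{-\sigma|Z_u|/k}\ge1/20$. Hence
$$|Z_u|\le3k/\sigma\le\Lambda/2.$$
If $i\notin Z_u$, then $T_i$ can be reached from $u$ through a cheap child and an exit, at price at most $\theta_u$. By stability, each used path to $T_i$ through $u$ has price at most $\theta_u$ after $u$.

*Expensive children multiply the cost.* For a tree node $v$, let $C(v)$ be the total payment that flow through $v$ makes after $v$. At the root we exclude the direct edges. Budget balance gives $C(S)\le w(f)$ and, for every internal node $u$,
$$C(u)=\sum_{v\text{ child of }u}\big(2\sigma f(uv)+C(v)\big).\tag{4}$$
Let $W_1(v)$ be the cost of $f$ on the tree edges below $v$, and $W_2(v)$ its cost on the entry edges below $v$. These edges can be reached only through $v$, so $C(v)\ge W_1(v)+W_2(v)$.

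Fix an expensive child $v$ of $u$. Flow that exits at $v$ pays nothing after $v$. The remaining flow through $v$ has three parts.

1. Flow that takes an exit strictly below $v$ has load at most $W_1(v)/2$, since a tree edge costs $2\sigma$ and its head has $\sigma$ exits.
2. Flow that reaches an entry edge and is bound for a receiver in $Z_u$ has load at most $|Z_u|W_2(v)/\Lambda\le W_2(v)/2$.
3. The rest has load at most $L(uv)$ and pays at most $\theta_u$ per unit after $u$.

The first two parts pay at most 1 per unit, so together they contribute at most $C(v)/2$ to $C(v)$. Using (1),
$$\frac{C(v)}2\le\theta_uL(uv)\le\max_i y_i(uv)\,L(uv)\le\rho\cdot2\sigma f(uv).$$
The term of an expensive child in (4) is thus at least $(1+\frac1{2\rho})C(v)$. Let $n(x)$ count the expensive steps from the root to the leaf $x$. Induction gives
$$w(f)\ge\sum_{x\in X}\left(1+\frac1{2\rho}\right)^{n(x)}C(x).\tag{5}$$

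*Most leaves carry little load.* Let $X_0=\{x:n(x)\le N/2\}$. For $x\notin X_0$, the multiplier in (5) is at least $e^{N/(6\rho)}\ge s$. The load on the entry edges at $x$ is at most $kC(x)/\Lambda$. Hence the entry edges outside $X_0$ have total load at most
$$\frac{k}{\Lambda s}\,w(f)=\frac\rho\Lambda\,w(f)\le w(f).\tag{6}$$

*The other leaves allow little sharing.* At most $M/16$ children of any node are cheap. Therefore
$$|X_0|/|X|\le2^N16^{-N/2}=2^{-N},$$
and by (2), Lemma 1 supplies sets $I_x$ for $x\in X_0$.

Consider the entry edge into $(A,x)$, where $x\in X_0$. At most $\Lambda+2$ indices lie in $A$ or outside $I_x$. Their load on this edge is at most twice the cost of $f$ on it.

Flow to any other $T_i$ must continue through $[A\cup\{i\},\pi_i(x)]$. Among pairs with $x\in X_0$ and $i\in I_x$, the value $\pi_i(x)$ determines $i$. Each final edge therefore carries such flow for at most one receiver. The total load of this kind is at most the cost of $f$ on the final edges.

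Finally, the load on the direct edges equals their cost, and the load on the exits is at most $W_1(S)/2$. These bounds and the two for $X_0$ charge disjoint sets of edges, so they sum to at most $2w(f)$. The total load delivered is $k$, and (6) gives $k\le3w(f)$. By (3), $w(f)/\mathrm{OPT}=\Omega(\sqrt{k/N})=\Omega(\sqrt{s/\ln s})$. □

### 4.3 Equal Prices

The next bound shows that the exponent in Theorem 1 is correct for constant $\rho$.

**Theorem 2.** *Every feasible uncapacitated network has a 1-fairly enforceable flow of cost at most $4\sqrt{kH_k}\cdot\mathrm{OPT}$.*

**Proof.** Scale to $d=1$. Choose one path per receiver so as to minimize $\Phi=\sum_e w(e)H_{n_e}$, where $n_e$ paths use $e$ and $H_0=0$. Quote everyone the price $w(e)/\max\{n_e,1\}$. This allocation is budget balanced and 1-fair. For a chosen path $p$ and an alternative $p'$, minimality gives
$$\sum_{e\in p\setminus p'}\frac{w(e)}{n_e}\le\sum_{e\in p'\setminus p}\frac{w(e)}{n_e+1}.$$
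The flow is therefore stable. Its cost is at most $\Phi$, which we now bound.

Let $\delta$ denote distance under $w$. For a nonempty $I\subseteq[k]$, put
$$z=\min_{v,\ \emptyset\ne J\subseteq I}\frac{H_k\,\delta(S,v)+\sum_{i\in J}\delta(v,T_i)}{|J|},\qquad\tau=\sqrt{|I|H_k}.$$
For $i\in I$, define $g_i(v)=(z-\delta(v,T_i))^+$ and
$$\Gamma(v)=\max_{v'}\Big[\sum_{i\in I}g_i(v')-H_k\,\delta(v,v')\Big],\qquad q_i(v)=\max\{g_i(v),\Gamma(v)/\tau\}.$$
We have $\Gamma(v)\ge\sum_i g_i(v)$, and the choice of $z$ gives $\Gamma(S)\le0$. Thus $q_i(S)=0$, while $q_i(T_i)\ge z$.

Consider an edge $uv$. At most $\tau$ indices satisfy $g_i(v)>\Gamma(v)/\tau$, and for these $q_i(v)-q_i(u)\le w(uv)$. For the others, $q_i(v)-q_i(u)\le H_kw(uv)/\tau$. Hence $\sum_i(q_i(v)-q_i(u))^+\le2\tau w(uv)$. Summing along an optimal flow gives $|I|z\le2\tau\,\mathrm{OPT}$, that is, $z\le2\sqrt{H_k/|I|}\,\mathrm{OPT}$.

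Starting from $I=[k]$, route a minimizing set $J$ along a common shortest path to its node $v$, and then along shortest paths to its receivers. Remove $J$ from $I$ and repeat. Harmonic numbers are subadditive, so each step adds at most $|J|z$ to $\Phi$. Deleting cycles can only decrease $\Phi$. The minimum of $\Phi$ is thus at most $\sum_{j=1}^k2\sqrt{H_k/j}\,\mathrm{OPT}\le4\sqrt{kH_k}\,\mathrm{OPT}$. □

## 5 Capacitated Networks

Write $a=k\rho$, $b=(k-1)(\rho-1)$, and $\beta=(\sqrt a-\sqrt b)^2$. Both of our bounds involve the function
$$h(m)=\frac am-\frac b{m-1}=\frac km-\frac{(\rho-1)(k-m)}{m(m-1)},\qquad m>1.\tag{7}$$
It satisfies
$$\beta-h(m)=\left(\sqrt{\frac{a(m-1)}m}-\sqrt{\frac{bm}{m-1}}\right)^2\ge0.$$
For $1<\rho<k$, equality holds at $m^*=\sqrt a/(\sqrt a-\sqrt b)$. Since $1-1/m^*$ is the geometric mean of $1-1/\rho$ and $1-1/k$, we have $\rho<m^*<k$. Together with $h(k)=1$ and (7), this gives $1\le\beta\le k/\rho$. The same bounds are immediate for $\rho=1$ and $\rho=k$.

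### 5.1 The Upper Bound

We use Kakutani's theorem [17]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Theorem 3.** *For $1\le\rho\le k$, every feasible network, with or without capacities, has a $\rho$-fairly enforceable flow of cost at most $\beta\cdot\mathrm{OPT}$.*

**Proof.** For an edge $e$ of cost $w$ and a vector $\phi\in\mathbb R_+^k$ of flows on it, let $Y_e(\phi)$ be the set of $y\in[0,w]^k$ that satisfy
$$\sum_i y_i\le\beta w,\qquad\sum_i y_i\phi_i=w\max_j\phi_j,\qquad y_i\sum_j\phi_j\le\rho w\max_j\phi_j\quad\forall i.$$
This set is convex, and the correspondence $Y_e$ has a closed graph.

We check that the set is nonempty. For $\phi=0$, take $y=0$. Otherwise put $m=\sum_j\phi_j/\max_j\phi_j$, and pick a receiver with the largest flow.

- If $m\le\rho$, quote $w$ to that receiver and zero to the others.
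- If $m>\rho$, quote $w\rho/m$ to that receiver and $w(m-\rho)/(m(m-1))\le w/m$ to the others. The budget is balanced, and the prices sum to $wh(m)\le\beta w$.

Now map a pair $(f,y)$ to the set of pairs $(f',y')$ in which each $f'_i$ is a cheapest feasible $S\to T_i$ flow under $y_i$, and $y'(e)\in Y_e(f_1(e),\dots,f_k(e))$ for each $e$. Kakutani's theorem gives a fixed point $(f,y)$, at which $y$ enforces $f$ $\rho$-fairly. For an optimal flow $f^*$,
$$w(f)=\sum_{e,i}y_i(e)f_i(e)\le\sum_{e,i}y_i(e)f_i^*(e)\le\beta\sum_e w(e)f^*(e).\qquad\square$$

### 5.2 Reserved Edges

It is convenient to allow a free edge of finite capacity to be *reserved* for one receiver, so that no other receiver may route over it. Ordinary capacities can simulate this.

**Lemma 2.** *Every network $G$ with reserved edges has an ordinary capacitated counterpart $G'$ with the same $k$ and the same $\mathrm{OPT}$, such that each $\rho$-fairly enforceable flow in $G'$ yields one of equal cost in $G$.*

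**Proof.** All new edges are free. Add a new sender $S'$ and new receivers $T_i'$, with edges $S'\to S$ and $T_i\to T_i'$ of capacity $d$.

Replace each edge $e=uv$ reserved for $T_i$ by a path $u\to a_e\to b_e\to v$. Add a node $g_e$ and the edges
$$S'\to g_e,\qquad g_e\to a_e,\qquad g_e\to T_i',\qquad b_e\to T_j'\quad(j\ne i).$$
All these edges have capacity $c(e)$. The new rate is $d$ plus the total capacity of the reserved edges.

The flow to each receiver must saturate every edge leaving $S'$ and every edge entering that receiver. For $T_i'$, all flow into $g_e$ therefore goes directly to $T_i'$, and the path $u\to a_e\to b_e\to v$ behaves like $e$. For $T_j'$ with $j\ne i$, the flow into $g_e$ saturates $a_e\to b_e$ and then goes to $T_j'$. Its flow on $u\to a_e$ and on $b_e\to v$ is zero.

Apart from these forced free paths, flows in $G'$ correspond exactly to flows in $G$, at equal cost. Prices vanish on free edges, and every feasible path switch in $G$ is feasible in $G'$. An enforcing allocation in $G'$ therefore restricts to one in $G$, and (1) is preserved. □

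### 5.3 Construction

Each receiver will have a choice. It can spread its flow thinly over edges owned by the others, or concentrate it on a route of its own. Every thin route is drawn so that, whatever the receivers choose, almost all stages owned by a given receiver carry nearly the same load.

Fix a rational $m\in(1,k)$ and a positive integer $Q$. Put $\gamma=m/k$ and $\mu=\gamma/(1-\gamma)$. There are $kQ$ *stages* $(i,q)\in[k]\times[Q]$, ordered lexicographically. Receiver $T_i$ *owns* the stages $(i,q)$.

Let $\xi=(\xi_r)$ be a random vector indexed by the stages. Its entries are independent, take values in $\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$, and have mean $\mu$. For each outcome $j$ of probability $\kappa_j>0$, create a *strand* with $\xi_r(j)$ *cells* in each stage $r$, listed in stage order. A cell is an unreserved edge with its own endpoints, cost $1/Q$, and capacity 1.

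The rate is $d=1$. For each $i$, add the following free edges, all reserved for $T_i$. Their capacity is 1 unless stated otherwise.

- **Strand paths.** For each strand $j$, link its cells outside the stages of $T_i$, in order, into one $S\to T_i$ path. The first edge of this path has capacity $(1-\gamma)\kappa_j$.
- **Own paths.** Take nodes $v_{i,0}=S,\ v_{i,1},\dots,v_{i,Q}=T_i$. Link $v_{i,q-1}$ to the tail of every cell in stage $(i,q)$, and link the head of that cell to $v_{i,q}$.

The only paths open to $T_i$ are its strand paths and its own paths. An own path crosses one freely chosen cell in each stage of $T_i$.

In every stage $r$,
$$\sum_j\xi_r(j)(1-\gamma)\kappa_j=(1-\gamma)\mu=\gamma.\tag{8}$$
Let every receiver fill its strand paths, which delivers $1-\gamma$. By (8), it can send the remaining $\gamma$ along own paths so that each of its own cells in strand $j$ also carries $(1-\gamma)\kappa_j$. Each stage then costs $\gamma/Q$, so
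$$\mathrm{OPT}\le k\gamma=m.\tag{9}$$

### 5.4 The Lower Bound

We first isolate the inequality that produces the exact constant.

**Lemma 3.** *Suppose that $\gamma\le u_i\le1$ and $F_i\ge u_i$ for all $i\in[k]$. Put $\lambda_i=u_i+\mu\sum_{l\ne i}(1-u_l)$ and $C=\sum_iF_i$, and assume that*
$$C\le\rho\sum_iF_i/\lambda_i.\tag{10}$$

*(a) Then $C\ge k-\rho(k-m)/m$.*

*(b) Let $D^*=(\rho-1)(k-m)/(m-1)$. If $D^*\ge1$ and $(\rho-1)(m-1)\ge1$, then $C\ge k-D^*=mh(m)$.*

**Proof.** Put $U=\sum_iu_i$, $D=k-U$, $\eta=\gamma(D-1)$, and $\theta=\rho(1-\gamma)$. Then $(1-\gamma)\lambda_i=u_i+\eta\ge\gamma D$, and (10) becomes
$$\sum_iF_i\left(\frac{\theta}{u_i+\eta}-1\right)\ge0.\tag{11}$$
Some term is nonnegative, so $\gamma D\le\theta$. Since $C\ge U=k-D$, part (a) follows.

For (b), we may assume $D>D^*$. Then $\eta>0$, so $u\mapsto u/(u+\eta)$ is concave. Put $\nu=U/k+\eta$. Direct calculation gives
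$$\nu=1-\gamma+\frac{(m-1)D}{k},\qquad\theta=1-\gamma+\frac{(m-1)D^*}{k}<\nu.$$
In (11), write $F_i=u_i+(F_i-u_i)$. Apply Jensen's inequality to the first part, and use $\theta/(u_i+\eta)\le\nu/(\gamma D)$ in the second. This gives
$$0\le-U\,\frac{\nu-\theta}{\nu}+(C-U)\,\frac{\nu-\gamma D}{\gamma D}.$$
Since $\nu-\gamma D\le U/k$ and $\nu-\theta=(m-1)(D-D^*)/k$, we obtain
$$C-U\ge(D-D^*)\,\frac{(m-1)\gamma D}{\nu}.$$
The last fraction is at least 1, because
$$k\big((m-1)\gamma D-\nu\big)=(m-1)^2D-(k-m)\ge(k-m)\big((\rho-1)(m-1)-1\big)\ge0.$$
Hence $C\ge U+D-D^*=k-D^*$, which equals $mh(m)$ by (7). □

**Theorem 4.** *For $1\le\rho\le k$, we have $P(k,\rho)\ge(k+\rho)^2/(4k\rho)$. For $2\le\rho\le k-3$,*
$$P(k,\rho)=\left(\sqrt{k\rho}-\sqrt{(k-1)(\rho-1)}\right)^2.$$

**Proof.** The case $\rho=k$ is trivial, so assume $\rho<k$. Write $P=P(k,\rho)$, which is finite by Theorem 3. By Lemma 2 and (9), the network of Section 5.3 has a flow $f$ of cost at most $mP+1/Q$ that some $y$ enforces $\rho$-fairly.

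Let $x_{ij}$ be the flow of $T_i$ on its strand path $j$. Its flow on own paths is $u_i=1-\sum_jx_{ij}\in[\gamma,1]$. Define $\lambda_i$ as in Lemma 3.

For a stage $r$, let $F(r)$ and $L(r)$ be the sums of $f(e)$ and $L(e)$ over its cells. Let $F_i$ be the average of $F(r)$ over the stages of $T_i$, so that $w(f)=\sum_iF_i$. If $T_i$ owns $r$, then (8) gives $u_i\le F(r)\le u_i+\gamma\le2$.

*The loads are nearly uniform.* Regard $\zeta_i(j)=\sum_{l\ne i}x_{lj}/\kappa_j\in[0,k]$ as a random variable. If $T_i$ owns $r$, then
$$L(r)=u_i+\mathbb E[\xi_r\zeta_i]=\lambda_i+\mathbb E[(\xi_r-\mu)\zeta_i].$$
The variables $\xi_r-\mu$ are orthogonal and have norm at most 1. Bessel's inequality gives $\sum_r(L(r)-\lambda_i)^2\le k^2$, where $r$ ranges over the stages of $T_i$. The average of $|L(r)-\lambda_i|$ over these stages is thus at most $k/\sqrt Q$.

*Own paths limit the payments.* Sum (1) over the cells of a stage $r$ owned by $T_i$. Some cell then has $y_i(e)\le\rho F(r)/(QL(r))$. Let $p'$ be the own path through such cells. Since $L(r)$ and $\lambda_i$ are at least $\gamma$, the price of $p'$ is at most
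$$\frac\rho Q\sum_r\frac{F(r)}{L(r)}\le\frac{\rho F_i}{\lambda_i}+\frac{2\rho k}{\gamma^2\sqrt Q}.\tag{12}$$
Flow on any used path $p$ of $T_i$ can switch to $p'$. Indeed, an edge of $p'\setminus p$ has capacity 1 and carries less than one unit for $T_i$. By stability, (12) bounds the total payment of $T_i$. Budget balance now gives
$$\sum_iF_i\le\rho\sum_i\frac{F_i}{\lambda_i}+\frac{2\rho k^2}{\gamma^2\sqrt Q}.$$

Let $Q\to\infty$ along a subsequence on which all $u_i$ and $F_i$ converge. The limits satisfy the hypotheses of Lemma 3, with $C\le mP$.

*Choice of $m$.* Part (a) gives $P\ge(k+\rho)/m-k\rho/m^2$. Letting $m$ tend to $2k\rho/(k+\rho)\in(1,k)$ proves the first claim.

Now suppose $2\le\rho\le k-3$. At $m=m^*$ we have $(\rho-1)(m-1)>1$ and
$$D^*=k-m^*\beta=\sqrt{ab}-k(\rho-1).$$
This exceeds 1, because
$$ab-\big(k(\rho-1)+1\big)^2=k(\rho-1)(k-\rho-2)-1>0.$$
Part (b) therefore applies to every rational $m$ close to $m^*$ and gives $P\ge h(m)$. Hence $P\ge h(m^*)=\beta$, and Theorem 3 gives equality. □

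**Corollary 1.** *With capacities, $P(k,\rho)=1$ if and only if $\rho=k$. For any function $\rho=\rho(k)\in[1,k]$, each of $P(k,\rho)$ and $P_\infty(k,\rho)$ stays bounded as $k\to\infty$ if and only if $\rho=\Omega(k)$.*

**Proof.** Combine Theorems 1, 3, and 4 with $\beta\le k/\rho$. □

### 5.5 Discussions

The lower bounds depend only on the final prices. They apply to any procedure that collects taxes and refunds them edge by edge, including that of [1]. They do not cover taxes that the operator keeps.

Both lower bounds also apply (1) to prices quoted on edges that a receiver may not currently use. The fairness condition of [1] has the same scope. We make no claim about schemes that cap only the prices of current users.

## 6 Generalization of Results

### 6.1 Selfish Receivers

In the second model of [1], a receiver may reroute its entire flow at the quoted prices. Theorems 1–4 hold there unchanged. The lower bounds use only single path switches, and the upper bounds give each receiver a cheapest feasible flow.

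### 6.2 The Shapley Value

Li and Williamson give an example in which Shapley prices fail to enforce the optimum. The method of Theorem 3 determines how much these prices can lose. On an edge of cost $w$ with flow vector $\phi$, the Shapley unit price is [18]
$$\mathrm{Sh}_i(\phi)=\frac{w}{\phi_i}\int_0^{\phi_i}\frac{dz}{|\{j:\phi_j\ge z\}|}.$$
For $\phi_i=0$ we take the limiting value $w/(n+1)$, where $n$ entries of $\phi$ are positive.

**Theorem 5.** *Every feasible network, with or without capacities, has a flow of cost at most $H_k\cdot\mathrm{OPT}$ that is stable under its Shapley prices. The factor $H_k$ is best possible.*

**Proof.** Redefine $Y_e(\phi)$ as the set of $y\in[0,w]^k$ with $\sum_iy_i\le H_kw$ such that $y_i=\mathrm{Sh}_i(\phi)$ when $\phi_i>0$, and $y_i\le w/(n+1)$ when $\phi_i=0$. This set is convex. It is nonempty because the user with the $j$th largest flow has Shapley price at most $w/j$.

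The graph is closed. Where $\phi_i>0$, the function $\mathrm{Sh}_i$ is continuous. Where $\phi_i=0$, the $n$ positive entries of $\phi$ exceed the $i$th entry at all nearby vectors, so the bound $y_i\le w/(n+1)$ holds there as well.

The proof of Theorem 3 now gives a fixed point of cost at most $H_k\cdot\mathrm{OPT}$. Raise the prices of nonusers to their Shapley values. Each $f_i$ keeps its price and no alternative becomes cheaper, so the flow remains stable.

For tightness, take the example of [3] with $d=1$. An edge of cost $1+\varepsilon$ leads from $S$ to a node with free edges to all receivers, and $T_i$ has a direct edge of cost $1/i$. If $n\ge1$ receivers use the shared edge, each pays at least $(1+\varepsilon)/n$ per unit there. The one with the largest index then prefers its direct edge. Every stable flow therefore costs $H_k$, while $\mathrm{OPT}\le1+\varepsilon$. □

The benchmark here is the coded optimum, whereas in [3] it is the best tree. There is no conflict with Theorem 1, since Shapley prices discriminate by volume. On the vector $(1,\frac12,\dots,\frac12)$, the first receiver pays more than $k/4$ times the average unit price.

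## 7 Conclusion

Large price differences are unavoidable in budget-balanced enforcement of coded multicast. Limiting prices to $\rho$ times the average costs a worst-case factor $\Theta(k/\rho)$ in capacitated networks, and we determined this factor exactly for $2\le\rho\le k-3$. Without capacities, the loss remains polynomial in $k/\rho$.

Our uncapacitated bounds do not match for intermediate $\rho$. Up to logarithmic factors, $P_\infty(k,\rho)$ lies between $\sqrt{k/\rho}$ and $\min\{\sqrt k,\,k/\rho\}$. We also leave open whether networks of size polynomial in $k$ can give the same lower bounds.
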